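# Prediction Lower Bounds for Generalized Linear Models from a Midpoint Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of the lower bound of Lee and Courtade on the minimax $L_2$ and entropic prediction risks of generalized linear models. The setting is theirs: a canonical model with fixed design, an unconstrained parameter, and a cumulant function whose second derivative is bounded above. One application of the arithmetic–geometric mean inequality bounds the posterior density of each linear predictor, and the theorem follows without Fisher information or a Bayesian Cramér–Rao inequality. The argument also replaces the spectral ratio in the original bound by the rank of the design, which is never smaller. A separate appendix determines the optimal constants.

## 1 Introduction

Let $M\in\mathbb R^{n\times d}$ be a fixed nonzero matrix with rows $m_1^\top,\dots,m_n^\top$, and let $\theta\in\mathbb R^d$ be unknown. In the canonical generalized linear model (GLM), the observation $X\in\mathbb R^n$ has density

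$$
f(x;\theta)=\prod_{i=1}^n g(x_i)\exp\left(\frac{x_i\,m_i^\top\theta-\Phi(m_i^\top\theta)}{s(\sigma)}\right) \tag{1}
$$

with respect to a $\sigma$-finite product measure $\lambda^{\otimes n}$. Here $g\ge 0$ is the base density, $s(\sigma)>0$ is the scale, and $\Phi$ is the cumulant function, which normalizes each factor.

We measure the difficulty of predicting $M\theta$ by the minimax $L_2$ risk and the entropic risk,

$$
\mathcal R_2:=\frac1n\inf_{\hat\theta}\sup_{\theta\in\mathbb R^d}\mathbb E\|M\hat\theta-M\theta\|_2^2,
\qquad
\mathcal R_{\rm ent}:=\frac1n\inf_{\hat\theta}\sup_{\pi}\sum_{i=1}^n e^{2h(m_i^\top\theta\mid m_i^\top\hat\theta)}.
$$

The infima run over measurable functions $\hat\theta$ of $X$. In $\mathcal R_{\rm ent}$, the parameter is drawn from $\pi$, which ranges over priors on $\mathbb R^d$ for which the entropies are defined. Differential entropy $h$ is in nats, and $e^{2h}=0$ for a constant random variable.

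Conditioning reduces entropy, and Gaussians maximize entropy for a given second moment. Thus real random variables $Y,\hat Y$ satisfy $e^{2h(Y\mid \hat Y)}\le e^{2h(Y-\hat Y)}\le 2\pi e\,\mathbb E(Y-\hat Y)^2$ whenever the last term is finite. Applying this to each row gives

$$
\mathcal R_{\rm ent}\le 2\pi e\,\mathcal R_2. \tag{2}
$$

It therefore suffices to bound the entropic risk from below.

### 1.1 Contributions

Lee and Courtade [1] obtain such a bound by estimating the Fisher information that $X$ carries about each $m_i^\top\theta$, after the other directions of $\theta$ have been integrated out. We fix the observation and examine the posterior instead. The observation enters its log-density only through an affine term, which cancels between two points placed symmetrically about a third. This gives a density bound that is uniform in the observation, and a bounded density has large entropy.

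### 1.2 Organization

Section 2 states the results and compares them with earlier work. Section 3 contains the complete proof of the main theorem. The appendix sharpens the constants and is not needed for that proof.

## 2 Main Results and Discussion

We impose the same curvature condition as Lee and Courtade [1, 2].

**Assumption 1.** The function $\Phi:\mathbb R\to\mathbb R$ is twice differentiable, and $\Phi''\le L$ for some $L>0$.

Let $\Lambda_M$ be the vector of eigenvalues of $M^\top M$. In our notation, the main theorem of [1] is

$$
\mathcal R_2\;\gtrsim\;\mathcal R_{\rm ent}\;\gtrsim\;\frac{s(\sigma)}{nL}\cdot\frac{\|\Lambda_M\|_1^2}{\|\Lambda_M\|_2^2}, \tag{3}
$$

where $\gtrsim$ hides a universal constant. We prove the following stronger statement.

**Theorem 2.** *For the model (1) under Assumption 1, and every nonzero design $M$,*

$$
2\pi e\,\mathcal R_2\;\ge\;\mathcal R_{\rm ent}\;\ge\;2\pi\,\frac{s(\sigma)}{nL}\operatorname{rank}(M)\;\ge\;2\pi\,\frac{s(\sigma)}{nL}\cdot\frac{\|\Lambda_M\|_1^2}{\|\Lambda_M\|_2^2}.
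$$

The gain in the last inequality can approach a factor of $n$. For $M=\operatorname{diag}(1,\epsilon,\dots,\epsilon)\in\mathbb R^{n\times n}$, the rank is $n$, while the spectral ratio tends to $1$ as $\epsilon\downarrow0$.

The same proof covers sparse parameters.

**Corollary 3.** *In the setting of Theorem 2, restrict the parameter and the priors to vectors with at most $k$ nonzero entries, where $1\le k\le d$. The resulting risks satisfy*

$$
2\pi e\,\mathcal R_2^{(k)}\;\ge\;\mathcal R^{(k)}_{\rm ent}\;\ge\;2\pi\,\frac{s(\sigma)}{nL}\min\{k,\operatorname{rank}(M)\}.
$$

For unconstrained parameters, the rank bound in Theorem 2 is within a factor $e$ of the best possible. The appendix recovers this factor.

**Proposition 4.** *In the setting of Theorem 2,*

$$
\mathcal R_2\;\ge\;\frac{\mathcal R_{\rm ent}}{2\pi e}\;\ge\;\frac{s(\sigma)}{nL}\operatorname{rank}(M).
$$

*Both inequalities are equalities in the Gaussian model $X\sim\mathcal N(LM\theta,\,s(\sigma)L\,I_n)$, for which $\Phi(t)=Lt^2/2$.*

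We had access to the abstract and appendix of [1], but not its full main text. Statement (3) is recalled and is consistent with those parts. The comparison does not depend on its precise constants: by the equality case, Proposition 4 implies every lower bound on $\mathcal R_2$ or $\mathcal R_{\rm ent}$ that holds under Assumption 1 and depends only on $M$, $L$ and $s(\sigma)$.

### 2.1 Related Work

The only earlier proof of the entropic bound (3) that we know is the Fisher information argument of [1]. It follows the same authors' treatment of estimation risk [2], and the method is developed further in Lee's dissertation [3]. It has two substantial ingredients.

The first is an entropic Bayesian Cramér–Rao inequality. Such inequalities originate with Efroimovich [4], and Aras, Lee, Pananjady and Courtade [5] derive them from logarithmic Sobolev inequalities. The second is the estimate

$$
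\mathbb E\,\mathcal I_X(m_i^\top\theta)\le\frac{L}{s(\sigma)}\frac{\|Mm_i\|_2^2}{\|m_i\|_2^4}+\frac{\Psi_i(M)}{\beta^2},
\qquad\theta\sim\mathcal N(0,\beta^2I_d),
$$

for the marginal Fisher information [1, Lemma 11]. Its proof conditions the Gaussian prior, differentiates a mixture likelihood, computes the second moment of a score, and controls the remainder $\Psi_i(M)$ through a pseudo-inverse. Lemma 5 below replaces both ingredients. From [1] we keep the reduction (2), the row-by-row analysis, and the use of an increasingly diffuse Gaussian prior.

We claim no novelty for the $L_2$ bound alone. Once the design is orthonormalized, it is a routine consequence of the multivariate van Trees inequality [6]. Chen, Guntuboyina and Zhang [7] also give Bayes risk bounds for GLMs under the same curvature condition. Because of the direction of (2), an $L_2$ lower bound does not imply the entropic one.

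The principle behind Lemma 5 is also known: an upper bound on the curvature of $-\log p$ limits the height of a density $p$. A version relative to Gaussian measure appears in work of Gozlan, Madiman, Roberto and Samson [8], and it is classical that log-convexity is preserved by integration. Kakade and Ng [9] use a related quadratic comparison, with a Gaussian prior, to bound regret in GLMs. Our contribution is to observe that this principle, applied to posterior marginals, proves (3) directly.

### 2.2 Application to Gaussian Designs

A matrix with independent standard Gaussian entries has rank $\min\{n,d\}$ almost surely, because the zero set of a nonzero polynomial has Lebesgue measure zero. Under Assumption 1, Theorem 2 therefore shows that both risks are $\gtrsim s(\sigma)\min\{n,d\}/(nL)$ for almost every realization of the design. This conclusion no longer needs the singular value estimates of [1, Section 4.2]. It holds equally for any random design with a joint density.

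## 3 Proof of Theorem 2

### 3.1 Preliminaries

**Lemma 5.** *Let $Z$ have density $p=e^{-V}$ on $\mathbb R^r$, where $V:\mathbb R^r\to\mathbb R$ is continuous. Suppose that, for some $K>0$,*

$$
V(z+v)+V(z-v)-2V(z)\le K\|v\|_2^2\qquad\text{for all }z,v\in\mathbb R^r. \tag{4}
$$

*Then $h(u^\top Z)\ge\frac12\log\left(2\pi\|u\|_2^2/K\right)$ for every nonzero $u\in\mathbb R^r$.*

*Proof.* By scaling, assume $\|u\|_2=1$. Then $u^\top Z$ has density $q(a)=\int_{u^\perp}p(au+w)\,dw$, read as $p(au)$ if $r=1$. By (4) and the arithmetic–geometric mean inequality,

$$
p(z)\,e^{-Kt^2/2}\le\sqrt{p(z+tu)\,p(z-tu)}\le\frac{p(z+tu)+p(z-tu)}2 .
$$

Put $z=au+w$ and integrate over $w\in u^\perp$ and $t\in\mathbb R$. Each of the two densities on the right integrates to one, so

$$
q(a)\sqrt{2\pi/K}\le1\qquad\text{for every }a\in\mathbb R.
$$

Hence $h(u^\top Z)=\mathbb E[-\log q(u^\top Z)]\ge\frac12\log(2\pi/K)$. $\square$

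### 3.2 Derivation of the Bound

Let $r=\operatorname{rank}(M)$. Choose $B\in\mathbb R^{d\times r}$ so that the columns of $U:=MB$ form an orthonormal basis of the column space of $M$. The rows $u_i^\top=m_i^\top B$ of $U$ satisfy

$$
\sum_{i=1}^n(u_i^\top v)^2=\|v\|_2^2\quad(v\in\mathbb R^r),
\qquad
\sum_{i=1}^n\|u_i\|_2^2=r. \tag{5}
$$

Take the prior $\theta=BZ$ with $Z\sim\mathcal N(0,\beta^2I_r)$, so that $m_i^\top\theta=u_i^\top Z$. By Bayes' rule, for almost every observation $x$, the posterior density of $Z$ is $e^{-V_x}$, where

$$
V_x(z)=\frac{\|z\|_2^2}{2\beta^2}+\frac1{s(\sigma)}\sum_{i=1}^n\left(\Phi(u_i^\top z)-x_i\,u_i^\top z\right)+c(x) \tag{6}
$$

and $c(x)$ is a normalizing constant.

Assumption 1 says that $a\mapsto La^2/2-\Phi(a)$ is convex, so $\Phi(a+t)+\Phi(a-t)-2\Phi(a)\le Lt^2$. Affine terms cancel from the left side of (4). By the first identity in (5), $V_x$ therefore satisfies (4) with

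$$
K=\frac L{s(\sigma)}+\frac1{\beta^2},
$$

which does not depend on $x$.

Apply Lemma 5 to each posterior and average over $x$. Any estimator $\hat\theta$ is a function of $X$, so

$$
e^{2h(m_i^\top\theta\mid m_i^\top\hat\theta)}\;\ge\;e^{2h(u_i^\top Z\mid X)}\;\ge\;\frac{2\pi\|u_i\|_2^2}{K}. \tag{7}
$$

If $u_i=0$, all three terms are zero. Summing over $i$ and using the second identity in (5) gives $n\mathcal R_{\rm ent}\ge2\pi r/K$. Letting $\beta\to\infty$ proves the middle inequality of Theorem 2.

The first inequality is (2). The last is the Cauchy–Schwarz bound $\|\Lambda_M\|_1^2\le r\|\Lambda_M\|_2^2$, valid because $\Lambda_M$ has exactly $r$ nonzero entries. $\square$

*Proof of Corollary 3.* Now let $r=\min\{k,\operatorname{rank}(M)\}$, and select $r$ linearly independent columns of $M$. Orthonormalizing them gives $U=MB$ with $U^\top U=I_r$, where $B$ vanishes outside the $r$ corresponding rows. The parameter $\theta=BZ$ is then $k$-sparse, and (2) and (5)–(7) apply unchanged. $\square$

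### 3.3 Remarks

The prior does not depend on the estimator. The lower bounds on the entropic risk therefore remain valid if the infimum and supremum in its definition are exchanged.

The comparison with [1] can also be made row by row. The weight $\|u_i\|_2^2$ in the proof of Theorem 2 is the leverage score of row $i$. The Fisher information estimate in Section 2.1 leads instead to the weight $\|m_i\|_2^4/\|Mm_i\|_2^2$, for $m_i\neq0$. The leverage score is always at least as large, since $M=UU^\top M$ gives

$$
\|m_i\|_2^2=(Mm_i)_i=u_i^\top U^\top Mm_i\le\|u_i\|_2\,\|Mm_i\|_2 .
$$

## 4 Appendix

### 4.1 A Sharp One-Dimensional Bound

The following lemma is a consequence of Stam's inequality [10]. For completeness we include the standard proof by monotone transport, in the style of Cordero-Erausquin [11].

**Lemma 6.** *Let $T$ have density $q=e^{-W}$ on $\mathbb R$, where $W\in C^2$ and $0<\epsilon\le W''\le K$. Then $h(T)\ge\frac12\log(2\pi e/K)$.*

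*Proof.* The density $q$ has Gaussian tails and $W'$ grows at most linearly. Hence $h(T)$ is finite and $W'(T)$ is square integrable. For any nondecreasing $\psi\in C^1$ with $\mathbb E\psi(T)^2<\infty$,

$$
\mathbb E\,\psi'(T)=\mathbb E[\psi(T)W'(T)]. \tag{8}
$$

To see this, integrate $(\psi q)'=\psi'q-\psi W'q$ between endpoints tending to $\pm\infty$ along which the integrable function $\psi q$ tends to zero. The two resulting integrals converge by monotone and dominated convergence, respectively.

Taking $\psi=W'$ gives $\mathbb E\,W'(T)^2=\mathbb E\,W''(T)\le K$. Next let $R$ be the increasing $C^1$ map for which $R(T)$ is standard normal. Taking $\psi=R$ in (8) and applying Cauchy–Schwarz gives $\mathbb E\,R'(T)\le\sqrt K$. Finally, $q=\varphi(R)R'$, where $\varphi$ is the standard normal density. By Jensen's inequality,

$$
h(T)=\tfrac12\log(2\pi e)-\mathbb E\log R'(T)\ge\tfrac12\log(2\pi e/K).\qquad\square
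$$

### 4.2 Proof of Proposition 4

Keep the prior and notation from the proof of Theorem 2. The function

$$
\Phi(t)=s(\sigma)\log\int g(y)\,e^{ty/s(\sigma)}\,d\lambda(y)
$$

is a rescaled log-Laplace transform that is finite everywhere, so it is smooth and convex. By (5) and (6), $\beta^{-2}I_r\preceq\nabla^2V_x\preceq KI_r$.

Fix $i$ with $u_i\ne0$, put $u=u_i/\|u_i\|_2$, and write $Z=Tu+Y$ with $Y\in u^\perp$. Given $(X,Y)=(x,y)$, the density of $T$ is proportional to $e^{-V_x(tu+y)}$, so Lemma 6 applies. Therefore

$$
h(u_i^\top Z\mid X)\ge h(T\mid X,Y)+\log\|u_i\|_2\ge\tfrac12\log\left(2\pi e\|u_i\|_2^2/K\right).
$$

This improves $2\pi$ to $2\pi e$ in (7). Summing over $i$, letting $\beta\to\infty$ and using (2) proves both inequalities.

In the Gaussian model, take $\hat\theta=M^\dagger X/L$, where $M^\dagger$ is the pseudo-inverse. For every $\theta$, the error $M\hat\theta-M\theta$ is centered with covariance $(s(\sigma)/L)\,UU^\top$. Thus $\mathcal R_2\le s(\sigma)\operatorname{rank}(M)/(nL)$, which forces equality throughout. $\square$

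## References

[1] K.-Y. Lee and T. A. Courtade. Minimax bounds for generalized linear models. *Advances in Neural Information Processing Systems 33*, 2020.

[2] K.-Y. Lee and T. A. Courtade. Linear models are most favorable among generalized linear models. arXiv:2006.05492, 2020.

[3] K.-Y. Lee. *New Information Inequalities with Applications to Statistics*. Dissertation, Technical Report UCB/EECS-2022-37, University of California, Berkeley, 2022.

[4] S. Y. Efroimovich. Information contained in a sequence of observations. *Problems of Information Transmission*, 15(3), 1979.

[5] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

[6] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[7] X. Chen, A. Guntuboyina and Y. Zhang. On Bayes risk lower bounds. *Journal of Machine Learning Research*, 17, 2016. arXiv:1410.0503.

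[8] N. Gozlan, M. Madiman, C. Roberto and P.-M. Samson. Deviation inequalities for convex functions motivated by the Talagrand conjecture. *Zapiski Nauchnykh Seminarov POMI*, 457, 2017.

[9] S. M. Kakade and A. Y. Ng. Online bounds for Bayesian algorithms. *Advances in Neural Information Processing Systems 17*, 2004.

[10] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

[11] D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Archive for Rational Mechanics and Analysis*, 161:257–269, 2002.
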